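# A Randomized Õ((n+1/ε)^1.835)-Time Approximation Scheme for the 0-1 Multiple-choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We reduce approximation of the 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP), with $n$ items in $m$ classes, to (min,+)-convolution. Suppose that integer sequences of length $\ell$ can be convolved deterministically in time $\tilde O(\ell^\rho)$. Then, for every fixed $\eta>0$, a Monte Carlo algorithm finds a feasible $(1-\epsilon)$-approximate solution in time
$$\tilde O\Big(n+\epsilon^{-\rho-\eta}+\epsilon^{-1-\eta}\min\big\{m,\ \sqrt n+(m/\epsilon)^{1/3}\big\}\Big).$$
Here $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and the input numbers. For $\rho\ge5/3$ the time is $\tilde O((n+1/\epsilon)^{\rho+\eta})$, so the convolution exponent carries over with arbitrarily small loss. The known value $\rho=1.834$ gives the bound in the title.

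**Keywords:** Approximation Scheme, Multiple-choice Knapsack, (min,+)-Convolution.

## 1 Introduction

An instance of the 0-1 MCKP consists of a capacity $c$ and disjoint classes $N_1,\dots,N_m$ holding $n$ items in all. Item $j\in N_i$ has profit $p_{ij}$ and weight $w_{ij}$, and all data are positive integers. The task is to

$$\text{maximize}\quad \sum_{i,j}p_{ij}x_{ij}$$
$$\text{subject to}\quad \sum_{i,j}w_{ij}x_{ij}\le c,\qquad \sum_{j\in N_i}x_{ij}\le1\ \ (1\le i\le m),\qquad x_{ij}\in\{0,1\}.$$

Classes of size one give the 0-1 Knapsack problem, so the 0-1 MCKP is NP-hard. Lawler [10] approximated it in time $O(n\log n+nm/\epsilon)$, and Bansal and Venkaiah [2] improved this to $O(nm/\epsilon)$. One can also merge the classes along a balanced tree, as Chan [6] does with items. This takes $\tilde O(m)$ (min,+)-convolutions of length $\tilde O(1/\epsilon)$, and hence time $\tilde O(n+m/\epsilon^2)$. Bringmann, Fischer and Nakos [4] prove a bound of this form for a minimum-cost version. Exact algorithms for small weights appear in [13, 16].

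Alman and Vassilevska Williams [1] recently showed that (min,+)-convolution has an exponent $\rho<2$. A deterministic algorithm of Liu attains $\rho=1.834$; we quote it from Zhou [17, Section 1.1]. The tree bound thus becomes $\tilde O(n+m\epsilon^{-\rho})$. Together with [2], this is the best bound known to us.

For 0-1 Knapsack, Chen, Lian, Mao and Zhang [7] remove the factor $m$ and obtain $\tilde O(n+\epsilon^{-\rho})$. Their reduction, the closest work to ours, treats items of different magnitudes separately. In the 0-1 MCKP one class can hold items of all magnitudes, and choosing a large one forbids the small ones. Can the factor $m$ be removed nonetheless?

We show that it can be replaced by an additive term. Our scheme runs in time
$$\tilde O\Big(n+\epsilon^{-\rho-\eta}+\epsilon^{-1-\eta}\min\big\{m,\ \sqrt n+(m/\epsilon)^{1/3}\big\}\Big).\tag{1}$$
With $\rho=1.834$ this is always $\tilde O((n+1/\epsilon)^{1.835})$. It is $\tilde O(n+\epsilon^{-1.835})$ if $m\le\epsilon^{-5/6}$, and also if $m\le\epsilon^{-3/2}$ and $n\le\epsilon^{-5/3}$. For comparison, when $n$ and $m$ are about $1/\epsilon$, the two earlier bounds are $\epsilon^{-3}$ and $\epsilon^{-2.834}$. Unlike [2, 7], the scheme is randomized, and [2] remains faster when $nm$ is very small compared with $1/\epsilon$.

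There are two main ideas.

- To keep the errors of many subproblems from adding up, we solve each under many Lagrange multipliers, pairing finer multipliers with coarser profits. The exchange argument resembles the Shapley–Folkman lemma [15]. Bringmann and Nakos [5] avoid such accumulation for Subset Sum by other means.
- To avoid a convolution for each class that might supply a large item, we predict the choices in a few classes from those in the rest. The predictor adapts the one-inclusion method of Haussler, Littlestone and Warmuth [9]. It is driven by a sampling argument in the spirit of Clarkson [8] and Luby [11].

We also use Bringmann's two-level colour coding [3] and the isolation lemma [12].

After fixing terminology, we build the algorithm one component at a time in section 2. Section 3 collects the steps and proves (1), and section 4 concludes.

### 1.1 Terminology for Approximation and Convolution

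Let $P^*$ be the optimal profit. A *randomized approximation scheme* always returns a feasible solution, and with probability at least $1-\epsilon/n$ its profit is at least $(1-\epsilon)P^*$. We take $0<\epsilon<1$. Let $V\ge2$ bound the input numbers. The notation $\tilde O$ hides a power of $\log(nV/\epsilon)$, which may depend on $\eta$. Logarithms are binary.

The *convolution* of tables $G,T$ is $(G*T)[v]=\min_{x+y=v}(G[x]+T[y])$, with missing entries equal to $\infty$. We call $\rho\in[1,2]$ a *convolution exponent* if tables of $\ell$ integers of $b$ bits can be convolved deterministically in time $\ell^\rho(b+\log\ell)^{O(1)}$. Infinite entries are simulated by large numbers, and minimizing indices are recovered from appended low-order bits [7, Lemma 2.1].

## 2 A Faster Approximation Scheme for the 0-1 MCKP

Until section 2.6, profits are nonnegative integers, weights are integers of either sign, and every class contains a dummy item of profit and weight zero.

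A *selection* $q$ on a set of classes takes one item from each. Its totals are $p(q)$ and $w(q)$. Its *tail* is $p(q)$ minus the profit of its most profitable item. For a rational *slope* $\theta$, its *value* is $w_\theta(q)=w(q)-\theta p(q)$. A selection $e$ on the same classes is a *$(\theta,\delta,\xi)$-match* for $q$ if
$$|p(e)-p(q)|\le\delta\qquad\text{and}\qquad w_\theta(e)\le w_\theta(q)+(|\theta|+1)\xi .$$
For fixed $\theta$, the errors $\delta$ and $\xi$ add over disjoint sets of classes.

We construct a recursive procedure Cover$(U,R,\xi;\theta,\delta)$, where $0<\xi\le\delta$. It ignores items of profit above $R$ and returns a list of selections on $U$. It *succeeds* if the list has a $(\theta,\delta,\xi)$-match for every selection of profit at most $R$. The *size* of the call is $R/\delta$. A call on no classes returns the empty selection.

Fix $\eta\in(0,1]$, let $t=\lceil4/\epsilon\rceil$, and let $S\in[1,t]$ be a parameter. Put
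$$L=\lceil C\log(nV/\epsilon)\rceil,\qquad D=\lceil t^{\eta^2}L^{a/\eta}\rceil,\qquad J=\lceil\eta^{-1}\log D\rceil,$$
$$A=10(J+1),\qquad K=L^3,\qquad B=2KL,$$
where $a$ is a large absolute constant. The recursion will have bounded depth (section 2.5.1). Hence all table lengths, numbers of calls and ratios of parameters are $(nVL/\epsilon)^{O(1)}$, with exponents depending only on $\eta$. We take $C=C(\eta)$ so large that all of them are at most $2^{L/10}$, and that $L\ge100$ and $J\le L$.

### 2.1 Three Elementary Routines

The *table* of a list, with mesh $g$, holds at index $x$ a member of least value among those with $\lfloor p/g\rfloor=x$.

**Lemma 2.1.1** *Given $\theta,R,\delta$ and lists on $k$ disjoint sets of classes, we can merge them into one list with the following property. Every union of one member from each list, of profit at most $R$, has a $(\theta,\delta,0)$-match in it. Apart from reading the lists, the time is $\tilde O(k(1+kR/\delta)^\rho)$.*

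**Proof:** Convolve the tables with mesh $g=\delta/k$, cutting off at index $R/g$. All unions whose indices sum to $x$ have profit in $[xg,xg+\delta)$, and we keep one of least value. ∎

The next routine is the greedy method for the continuous relaxation [14].

**Lemma 2.1.2** *After near-linear preprocessing of $U$ and $R$, we can find for any $\theta$, in time $\tilde O(1)$, one selection that is a $(\theta,2R,0)$-match for all selections of profit at most $R$.*

**Proof:** In each class take the lower convex hull of the points $(p,w)$ with $p\le R$. Sort all hull edges by slope and store prefix sums. Start from the leftmost vertices, which have profit zero. Take edges in order while the next slope is below $\theta$ and the current profit is at most $R$. Binary search finds the result $e$, and $p(e)\le2R$.

If all edges of slope below $\theta$ were taken, then $e$ minimizes $w_\theta$. Otherwise $p(e)>R$, and $e$ minimizes $w_\lambda$ for the last slope $\lambda<\theta$. For $p(q)\le R$ we then have
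$$w_\theta(e)-w_\theta(q)=w_\lambda(e)-w_\lambda(q)-(\theta-\lambda)(p(e)-p(q))\le0.\qquad∎$$

**Lemma 2.1.3** *Given $m'$ classes with $n'$ items and a bound $y$, we can build in time $\tilde O(n'S+m'S^2)$ a list such that:*

1. *every member has tail at most $2y$;*
2. *for every $q$ with tail at most $y$, some member $e$ has $w(e)\le w(q)$ and $|p(e)-p(q)|\le y/S$;*
3. *any entry of its table, for any slope and mesh, can be read in time $\tilde O(1)$.*

**Proof:** To *thin* a list, group its profits into $\{0\}$ and geometric intervals of ratio $1+1/(2SL)$, and keep a lightest member of each group. This leaves $\tilde O(S)$ members.

Put the thinned classes at the leaves of a balanced binary tree. At each inner node, form all unions from the two children and thin. For each class $i$, combine in the same way the lists of the siblings along its path to the root. The resulting list $\mathcal K_i$ has passed through at most $L$ nested thinnings. So it represents every selection on the other classes with no more weight and with relative profit error at most $1/S$.

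Output all unions of an item of a class $i$ with a member of $\mathcal K_i$ of profit at most $2y$. This gives properties 1 and 2. For property 3, store the output in a search tree ordered by profit, with a lower convex hull at each node. A query is then $\tilde O(1)$ binary searches. ∎

### 2.2 Keeping the Errors from Adding Up

If $D$ parts of a selection are each matched within $u$, the profit can move by $Du$. Asking for accuracy $u/D$ would make the tables too long. We use additional slopes instead.

Let $\mu\le s^*$ be powers of two, and write $\|s\|=|s|+\mu$. Let $\nu_j$ be the least power of two that is at least $A2^j$ for $0\le j<J$, and at least $AD2^J$ for $j=J$. Cut each of $[0,\mu],[\mu,2\mu],[2\mu,4\mu],\dots,[s^*/2,s^*]$ into $\nu_j$ equal parts. Let $\Theta_j$ consist of the endpoints and their negatives. Then $\Theta_j\subseteq\Theta_{j+1}$, and each $s\in\Theta_j$ is within $\|s\|/\nu_j$ of its neighbours.

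**Lemma 2.2.1** *Let $u>0$. Suppose that each $i\in\{1,\dots,D\}$ has, for each $0\le j\le J$ and $s\in\Theta_j$, an option $(d,\gamma)$ with*
$$|d|\le2^ju,\qquad \gamma\le sd+\|s\|u/D .$$
*Suppose also that $d\ge-u/D$ when $s=s^*$, and $d\le u/D$ when $s=-s^*$. Then one option can be chosen for each $i$ so that $|\sum d|\le Au$ and $\sum\gamma\le\mu Au$.*

**Proof:** Put $\Lambda_j=A2^ju$ and $E_j=8(J+1-j)u$. We show by downward induction on $j$ that, for every set $I$ of indices and every $s\in\Theta_j$, options can be chosen on $I$ whose totals satisfy
$$|d|\le\Lambda_j,\qquad\gamma\le sd+\|s\|E_j.\tag{2}$$
The lemma follows from the case $j=0$, $s=0$.

Let $\phi(s)$ be the total $d$ of the options $(j,s)$ over $I$. If $|\phi(s)|\le\Lambda_j$, these options satisfy (2). Otherwise, by symmetry, assume $\phi(s)<-\Lambda_j$. Since $\phi(s^*)\ge-u$, there are neighbours $s^-<s^+$ in $\Theta_j$ with $s\le s^-$ and $\phi(s^-)<-\Lambda_j\le\phi(s^+)$. Write $d_i^-,d_i^+$ for the corresponding displacements.

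Consider any choice of these two options on a subset of $I$, with totals $(d,\gamma)$. Let $d^+$ be the part of $d$ due to plus options. Since $\|s^+\|\le2\|s^-\|$,
$$\gamma\le s^-d+(s^+-s^-)d^++2\|s^-\|u.\tag{3}$$
Call $i$ *split* if $d_i^-<0<d_i^+$. For a set $I'$ of split indices, let $\lambda(I')=\min\{\sum_{I'}|d_i^-|,\sum_{I'}d_i^+\}$. Let $\lambda$ be its value on all split indices of $I$.

*Case 1: $j=J$ or $\lambda<3\Lambda_j$.* Start with all minus options and switch them to plus one at a time. Switch first the indices with $d_i^+\le0$, then the split ones, and then the rest, which have $d_i^-\ge0$. Stop as soon as $d\ge-\Lambda_j$. Then
$$-\Lambda_j\le d\le-\Lambda_j+2^{j+1}u\le-E_j.\tag{4}$$
If we stop in the first group, then $d^+\le0$. In the last group, $d^+\le d<0$. In the middle group, $d^+\le\sum d_i^+$ and $d^+\le d+\sum|d_i^-|$, with both sums over split indices. Thus $d^+\le\lambda$ in all cases. Also $\lambda\le D2^Ju$ when $j=J$. So (3) gives $\gamma\le s^-d+5\|s^-\|u$.

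*Case 2: $j<J$ and $\lambda\ge3\Lambda_j$.* Take a minimal set $I'$ of split indices with $\lambda(I')\ge3\Lambda_j$. Then $\lambda(I')\le4\Lambda_j$. Apply the induction hypothesis to $I\setminus I'$ with $j+1$ and $s^-$. The displacement $d'$ it produces has $|d'|\le2\Lambda_j$.

The overall displacement is at most $-\Lambda_j$ with all minus options on $I'$, and at least $\Lambda_j$ with all plus options. Switching one at a time therefore reaches (4). At that point the plus options on $I'$ satisfy $d^+\le\sum_{I'}d_i^+$ and $d^+\le d-d'+\sum_{I'}|d_i^-|$. Hence $d^+\le6\Lambda_j$. Adding (3) for $I'$ to the induction hypothesis gives $\gamma\le s^-d+\|s^-\|(E_{j+1}+8u)$.

In both cases
$$\gamma\le s^-d+\|s^-\|E_j\le sd+\|s\|E_j+(s^--s)(d+E_j),$$
and the last term is nonpositive by (4). ∎

### 2.3 Convolution with Hints

We shall need to convolve a known table $T$ with a table that is too expensive to compute. A subroutine $F(x,y)$ will supply a good entry at $x$, provided that it is told the index $y$ of $T$ with which that entry is to be combined.

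**Lemma 2.3.1** *Let $\tau$ be a table of $Z$ finite entries, and let $T$ be a table of length at most $Z$. Let $X$ be a set of indices of $\tau$, called targets. Each target is written as $v=x_v+y_v$, and we put $f_v=F(x_v,y_v)$. Let*
$$M=\{v' : f_v+T[v'-x_v]<\tau[v']\text{ for some }v\in X\}.$$
*For any integer $\Gamma\ge1$, an algorithm that does not know the targets can build a table $G$, each finite entry $G[x]$ being a value $F(x,\cdot)$, with the following property. With probability at least $1-2^{-L}$, all but $|M|/\Gamma$ targets are met, meaning that*
$$\min\{\tau[v],(G*T)[v]\}\le f_v+T[y_v].$$
*It uses $\tilde O(\Gamma)$ convolutions of length $O(Z)$ and $\tilde O(\Gamma Z)$ evaluations of $F$.*

**Proof:** Put $\Gamma'=2L\Gamma$ and start with $G=\infty$. Run stages $j=\lceil\log Z\rceil,\dots,0$. Stage $j$ repeats the following $24\Gamma'L$ times.

- Sample each index independently with probability $2^{-j-2}$.
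- With one convolution, find for every $x$ a sampled $v$ maximizing $\tau[v]-T[v-x]$.
- If this maximum is finite, set $G[x]\leftarrow\min\{G[x],F(x,v-x)\}$.

At the end of the stage, replace $\tau$ by $\min\{\tau,G*T\}$.

For the current $\tau$, let $N(v)=\{v':f_v+T[v'-x_v]<\tau[v']\}\subseteq M$. A target is unmet exactly when $v\in N(v)$. Call it *live* in stage $j$ if, when the stage begins, it is unmet and $|N(v)|\le2^j$. If a live $v$ is the only sampled member of $N(v)$, then it is the unique maximizer for $x_v$. In that case $G[x_v]\le f_v$ from then on.

Fix $v'\in M$. Order the live targets with $v'\in N(v)$ by increasing $f_v+T[v'-x_v]$. Let $k=\lceil2^j/\Gamma'\rceil$. If there are at least $k$ such targets, let $X'$ be the first $k$. For $v\in X'$, consider the event that $v$ is the only sampled member of $N(v)\cup X'$. These events are disjoint, and each has probability at least $2^{-j-3}$. So in each repetition one of them occurs with probability at least $1/(8\Gamma')$. Except with probability $e^{-3L}$, therefore, at most $k-1<2^j/\Gamma'$ live targets still have $v'\in N(v)$ after the stage.

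Assume this for all $v'$ and $j$. Summing over $v'$ shows that at most $2|M|/\Gamma'$ live targets end stage $j$ with $|N(v)|>2^{j-1}$. A target that is never met satisfies this inequality for $j=0$, and it is live in the first stage after which it does so. There are at most $L$ stages, which proves the bound. ∎

The hints are interpreted by the following predictor.

**Lemma 2.3.2** *Let $\mathcal F$ be a set of at most $2^L$ tuples of length $K$. In time $\tilde O(|\mathcal F|)$ we can rank its members, by a rule symmetric in the coordinates, so that each tuple has at most $2L$ bad coordinates. Here a coordinate is bad for a tuple if another tuple, of equal or higher rank, differs from it in that coordinate only.*

**Proof:** Call a coordinate of a tuple *ambiguous* if another tuple differs from it only there. Let $\mathbf y$ be uniform on $\mathcal F$, and let $\mathrm H$ denote entropy. Then
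$$\sum_\kappa\Pr[\kappa\text{ is ambiguous for }\mathbf y]\le\sum_\kappa \mathrm H(\mathbf y_\kappa\mid\text{the other coordinates})\le \mathrm H(\mathbf y)\le L .$$
So at least half the tuples have at most $2L$ ambiguous coordinates. Give all such tuples the lowest unused rank, remove them, and repeat. There are at most $L+1$ rounds, each done by $K$ sorts. ∎

Given coordinates $1,\dots,K-1$, the *predictor* returns coordinate $0$ of a highest-ranked tuple extending them, if one exists. It is right for every tuple whose coordinate $0$ is not bad.

### 2.4 Selections with One Large Item

The procedure Single$(H,R,R',\xi;\theta,\delta)$, where $KR'\le R$ and $\xi\le\delta$, ignores items of profit above $R$. It succeeds if its list $\mathcal L$ has a $(\theta,\delta,\xi)$-match for every selection on $H$ with tail at most $R'$. Put
$$\delta_0=\frac{\delta}{7BL},\quad \xi_0=\frac{\xi}{7BL},\quad \Delta=6B\delta_0,\quad \sigma=B(|\theta|+1)\xi_0,\quad R_r=\Big(2-\frac rL\Big)R'.$$
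Let $h\le L$ be the least positive integer with $R'2^{-h}\le S\xi_0$. All tables have mesh $\delta_0$.

Starting with $\mathcal L$ empty, we run phases $r=1,\dots,L$. Each phase has $9K$ trials with independent random bits. A trial consists of six steps.

1. **Pieces.** Give each class a uniform colour in $\{0,\dots,K-1\}$ and a uniform string in $\{0,1\}^h$.
   - For $\kappa\ge1$, piece $(\ell,\kappa)$, of level $\ell$, holds the classes of colour $\kappa$ whose first 1 is in position $\ell$. The remaining classes of nonzero colour form a piece of level $0$. These are the *common pieces*.
   - The classes of colour $0$ are grouped by string into nonempty *buckets*. The $\ell$-th *sibling* of a bucket, a piece of level $\ell$, holds the classes of colour $0$ whose string first differs from the bucket's in position $\ell$. A sibling is determined by a prefix, so level $\ell$ has at most $2^\ell$ of them.

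   Any bucket, its $h$ siblings and the common pieces partition $H$ into at most $B$ parts.

2. **Tables.** Apply Lemma 2.1.3 to each bucket with $y=20R'2^{-h}/K$. For each piece of level $\ell$, call Cover$(\text{piece},KR'2^{-\ell},\xi_0;\theta,\delta_0)$ with independent random bits. Keep its table up to index $KR'2^{-\ell}/\delta_0+1$, and give each entry an independent uniform label in $\{1,\dots,2^{3L}\}$.

   A *tuple* for some pieces takes one finite entry from each, and its index is the sum of their indices. It is *best* if it has least value for its index and, subject to that, least total label. Best tuples are found by convolutions, with the labels as low-order bits.

3. **The known table.** Let $Y=\lfloor R_r/\delta_0\rfloor+B$. For $y\le Y$, store a best tuple of index $y$ for the common pieces. Let $T[y]$ be its value.

4. **Predictors.** For each sibling of level $\ell$, compute one best tuple of each index for the $K$ pieces consisting of the sibling, as coordinate $0$, and $(\ell,1),\dots,(\ell,K-1)$. Build the predictor for this family.

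5. **The subroutine $F(x,y)$.** For each bucket and each $\ell\ge1$, give the level-$\ell$ entries of the tuple at $T[y]$ to the predictor of the $\ell$-th sibling. Skip the bucket if a prediction is missing, or if the predicted indices have a sum $y_0>10Y/K$. Otherwise join the predicted entries to entry $x-y_0$ of the bucket's table. Return the least value found, with its selection, or $\infty$ if there is none.

6. **Update.** Define
$$\tau[v]=\min\{w_\theta(e):e\in\mathcal L,\ |p(e)-v\delta_0|\le(r-\tfrac12)\Delta\}-(r-1)\sigma,$$
using a number above all values if the set is empty. If $B\delta_0\le R'/K$, obtain $G$ from Lemma 2.3.1 with $\Gamma=56KB^2$. Otherwise $Y=\tilde O(1)$, and we compute $G[x]=\min_yF(x,y)$ directly. Add the selections attaining $G*T$ to $\mathcal L$.

All indices lie below some $Z=\tilde O(1+R/\delta)$.

**Lemma 2.4.1** *If each call in step 2 succeeds with probability at least $1-2^{-L/2}$, then Single succeeds with probability at least $1-Z2^{-L}$.*

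**Proof:** *Cell* $z$ is the profit interval $[z\delta_0,(z+1)\delta_0)$. Let $q_{r,z}$ be a selection of least value in cell $z$ with tail at most $R_r$. The cell is *$r$-closed* if there is no such selection, or if some $e\in\mathcal L$ satisfies
$$|p(e)-z\delta_0|\le r\Delta,\qquad w_\theta(e)\le w_\theta(q_{r,z})+r\sigma .$$
Let $O_r$ be the set of cells that are not $r$-closed. These sets only shrink, and $O_r\subseteq O_{r-1}$. Since $L\Delta+\delta_0\le\delta$ and $L\sigma\le(|\theta|+1)\xi$, it suffices that $O_L$ ends up empty.

Consider a trial of phase $r$, and condition on all earlier trials. Call $z\in O_r$ *lucky* if there are $x,y$ with
$$|x+y-z|\le3B,\qquad F(x,y)+T[y]\le w_\theta(q_{r,z})+\sigma.\tag{5}$$

*Claim 1: each $z\in O_r$ is lucky with probability at least $1/(2K)$.*

Let $q=q_{r,z}$, and let $i$ be the class of its most profitable item. With probability $1/K$, class $i$ has colour $0$. Condition on this and on its string, and write $(\ell,0)$ for the $\ell$-th sibling of its bucket.

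Every other class falls into piece $(\ell,\kappa)$ with probability $2^{-\ell}/K$, independently. This holds for $\kappa=0$ as well. Hence the joint distribution of these pieces and their labelled tables is invariant under permutations of the $K$ pieces of any level.

Let $\mathcal E$ be the event that the following three conditions hold.

- (a) The part of $q$ in the bucket has tail at most $20R'2^{-h}/K$.
- (b) The part of $q$ in each of these pieces, and in the piece of level $0$, lies within the range of its call to Cover, and that call succeeds.
- (c) Best tuples are unique at every attainable index, both for the $K$ pieces of each level and for all the pieces in (b) together.

By Markov's inequality, (a) fails with probability at most $0.1$, and (b) with probability at most $2h/K+B2^{-L/2}$.

The isolation lemma [12] says the following. If $N$ elements get independent uniform labels from $\{1,\dots,N'\}$, then a given nonempty family of subsets has a unique member of least total label with probability at least $1-N/N'$. Apply it to the tuples of least value at each index. It shows that (c) fails with probability at most $2^{-L}$.

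On $\mathcal E$, take in each piece a match of least index for the part of $q$. These indices have a sum of at most $Y$. Let $\mathbf y^*$ be the best tuple of that index for all the pieces. The event $\mathcal E$ is invariant under the permutations above, and $\mathbf y^*$ is permuted with the pieces.

Every subtuple of $\mathbf y^*$ is the unique best tuple for its own index, since otherwise we could exchange it. So the common part of $\mathbf y^*$ is stored at some $T[y]$, and its level-$\ell$ part belongs to the family of step 4. That part has at most $2L$ bad coordinates. By symmetry, the probability that $\mathcal E$ holds and coordinate $0$ is bad at some level is at most $2Lh/K\le2/L$.

Again by symmetry, the sum of the sibling indices of $\mathbf y^*$, taken as zero outside $\mathcal E$, has expectation at most $Y/K$. It exceeds $10Y/K$ with probability at most $0.1$.

So with conditional probability at least $1/2$, step 5 recovers all sibling entries of $\mathbf y^*$ from $y$. By (a), the bucket's list has a $(\theta,\xi_0,\xi_0)$-match for the part of $q$ there. Let $x$ be the index of that match plus the sibling indices. Each of the at most $B$ parts costs at most $(|\theta|+1)\xi_0$ in value and at most $2$ in index. This gives (5).

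*Claim 2: with probability at least $1-2^{-L}$, all but $|O_{r-1}|/(8K)$ lucky cells become $r$-closed.*

Take as targets the sums $v=x+y$ from (5), keeping for each $v$ a pair with least $F(x,y)+T[y]$. If $v$ is met, through $\tau$ or through $G*T$, then all its lucky cells are $r$-closed, because $3B\delta_0=\Delta/2$. Direct computation of $G$ meets every target, so assume $B\delta_0\le R'/K$.

Let $v'\in M$. By definition, some output of $F$ joined to some entry of $T$ gives a selection $q'$ of index $v'$ with $w_\theta(q')<\tau[v']$. Since $Y\delta_0\le R_r+R'/K\le3R'$, its tail is at most
$$20R'/K+(Y+10Y/K+B)\delta_0\le R_r+52R'/K\le R_{r-1}.$$
Its cell $z'$ lies in $[v',v'+B)$. If $z'$ were $(r-1)$-closed by some $e\in\mathcal L$, then
$$\tau[v']\le w_\theta(e)-(r-1)\sigma\le w_\theta(q'),$$
a contradiction. Thus $|M|\le B|O_{r-1}|$. Each target serves at most $7B$ cells, and Lemma 2.3.1 proves the claim.

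By the two claims, a trial takes $|O_r|$ in expectation to at most
$$\Big(1-\frac1{3K}\Big)|O_r|+\frac{|O_{r-1}|}{8K}.$$
After $9K$ trials, the expectation of $|O_r|$ is at most $e^{-3}+3/8<1/2$ times the value of $|O_{r-1}|$ at the start of the phase. So finally $\mathbb E|O_L|\le Z2^{-L}$. ∎

#### 2.4.1 Complexity Analysis

There are at most $\beta=\min\{m,2^h\}$ buckets, so one evaluation of $F$ takes time $\tilde O(\beta)$. Level $\ell$ has at most $\min\{2^\ell,\beta\}$ siblings, and each costs $\tilde O((1+Z2^{-\ell})^\rho)$ in step 4. Excluding recursive calls and the construction in Lemma 2.1.3, Single therefore takes time $\tilde O(Z^\rho+Z\beta)$.

### 2.5 The Recursion

If $\delta\ge2R$, then Cover$(U,R,\xi;\theta,\delta)$ is a *base call* and uses Lemma 2.1.2. Otherwise put
$$u=\frac{\delta}{2A},\qquad\xi'=\frac{\xi}{8AD},\qquad R'=\frac{LR}{D}.$$
Let $W=\sum|w_{ij}|$. Define the sets $\Theta_j$ using the largest power of two $\mu\le\xi/(2\delta)$ and the least power of two $s^*\ge|\theta|+2W+1$. Then proceed as follows.

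1. Assign the classes of $U$ independently and uniformly to $D$ groups.
2. Split each group in the same way into $L^2$ subgroups. Do this $L$ times independently.
3. For each group, each split, each $j\le J$ and each $s\in\Theta_j$, call
$$\text{Single}\big(H,R,R',\xi'/L^2;\ \theta+s,\ 2^ju/(2L^2)\big)$$
on every subgroup $H$. Merge the $L^2$ lists by Lemma 2.1.1, with slope $\theta+s$, range $R+2^ju$ and error $2^{j-1}u$. Pool all the merged lists of the group.
4. Merge the $D$ pooled lists with slope $\theta$, range $R+\delta$ and error $\delta/2$.

**Lemma 2.5.1** *Cover succeeds with probability at least $1-2^{-L/2}$.*

**Proof:** We use induction over the recursion. It suffices to match a lightest selection $q$ of each integer profit up to $R$.

Call an item *large* if its profit exceeds $R/D$. By Chernoff's bound, except with probability $2D2^{-L}$, each group receives at most $L$ large items of $q$ and at most $R'$ profit from its other items. A split separates $L$ items with probability at least $1/2$. So, except with further probability $D2^{-L}$, each group has a split in which every subgroup's part of $q$ has tail at most $R'$. A union bound over all $q$ and all calls to Single gives failure probability at most $2^{-L/2}$.

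Assume no failure. For each $j$ and $s\in\Theta_j$, the list of group $i$ contains a $(\theta+s,2^ju,\xi')$-match $e$ for the part $q_i$ of $q$. Define the option
$$d=p(e)-p(q_i),\qquad\gamma=w_\theta(e)-w_\theta(q_i)-(|\theta|+1)\xi'.$$
Then $\gamma\le sd+|s|\xi'$, and $4\xi'\le u/D$.

For $s=s^*$, write $\theta'=\theta+s^*\ge2W+1$. If $d<-4\xi'$, then $d\le-1$ by integrality, and
$$w(e)-w(q_i)\le\theta'd+2\theta'\xi'\le-\theta'/2<-W,$$
which is impossible. The case $s=-s^*$ is symmetric.

Lemma 2.2.1 now gives one member of each pooled list. Their union has profit within $Au=\delta/2$ of $p(q)$. Its value exceeds $w_\theta(q)$ by at most $\mu\delta/2+D(|\theta|+1)\xi'\le(|\theta|+1)\xi$. Step 4 completes the match. ∎

#### 2.5.1 Complexity Analysis

Consider a top call with $\theta=0$, $\xi=\delta$ and size $t$.

*Sizes.* In a call of size $z$, the recursive calls made for given $j$ and $\ell$ have size at most $L^{O(1)}z/(D2^{j+\ell})$. Their number is at most $L^{O(1)}D\nu_j2^\ell$. The exponents of $L$ here are absolute.

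For large $a$, sizes thus fall by a factor of at least $2t^{\eta^2}$ per level, and the depth is at most $\lceil\eta^{-2}\rceil$. The ratio $R/\xi$ grows by at most $L^{O(1)}$ per level, so it stays $\tilde O(t)$. Consequently $\beta=\tilde O(\min\{m,t/S\})$ in every call. All slopes and table values have $O(L)$ bits after clearing denominators.

The sum of $\text{size}^{1+\eta}$ over the recursive calls of a call of size $z$ is at most
$$L^{O(1)}D^{-\eta}\big(J+D2^{-J\eta}\big)z^{1+\eta}\le\tfrac12z^{1+\eta}.$$
Calls other than base calls have $1/2<z\le t$. Summing over them gives $\sum z=O(t^{1+\eta})$ and $\sum z^\rho=O(t^{\rho+\eta})$.

*Work in one call.* Step 3 calls Single $\tilde O(D^22^J)$ times, and step 4 takes time $\tilde O(D^3z^\rho)$. Including the base calls it makes, a call therefore costs
$$\tilde O\big(D^{3+1/\eta}(z^\rho+z\beta)\big)=\tilde O\big(t^{4\eta}(z^\rho+z\beta)\big).$$

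*Shared preprocessing.* This count leaves out the random partitions and the preprocessing in Lemmas 2.1.2 and 2.1.3. None of these depends on $\theta$ or $\delta$. Neither do the triples $(U,R,\xi)$ passed down. We therefore compute them once, and share them among calls that differ only in the choices of $j$ and $s$ made above them.

Different trials and different pieces still use independent bits, which is all that Lemma 2.4.1 requires. Across different $j$ and $s$ we used only a union bound. Each class occurs in $\tilde O(1)$ of the shared structures, so they cost $\tilde O(nS+mS^2)$ in all.

The total time is
$$\tilde O\Big(nS+mS^2+t^{5\eta}\big(t^\rho+t\min\{m,t/S\}\big)\Big).\tag{6}$$

#### 2.5.2 Recovering the Items

Each listed selection stores its exact totals and pointers to its nonempty parts. A selection from Lemma 2.1.2 stores the length of its prefix of edges. The parts are disjoint and nested to depth $\tilde O(1)$, so the items of one selection can be listed in time $\tilde O(n)$.

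### 2.6 Scaling of Profits and Weights

Let $P$ be a power of two, and let $Q=\epsilon P/(4m)$. The *scaled instance* for $P$ has profits $\lfloor p_{ij}/Q\rfloor$ and weights $(m+1)w_{ij}$. A selection of original profit at most $P$ has scaled profit at most $tm$.

Scaled weights are multiples of $m+1$. So a $(0,m,m)$-match $e$ for $q$ in the scaled instance cannot be heavier than $q$. Rounding removes less than $mQ$ from the profit of any selection. In original units, therefore,
$$w(e)\le w(q),\qquad|p(e)-p(q)|\le2mQ=\epsilon P/2.\tag{7}$$

### 2.7 Further Observations

The lists never refer to $c$. One run over all $P$ therefore serves every capacity at once.

The two-sided bound (7) also covers minimization. There, exactly one item is taken from each class, and $p$ is minimized subject to $w\le c$. Subtract from each class an item of least $p$, in both coordinates, and adjust $c$. This is allowed because weights may be negative. If the new optimum is zero, take the lightest item with $p=0$ in each class. Otherwise apply (7) with the least $P$ that is at least the new optimum. This gives ratio $1+\epsilon$ in the same time.

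## 3 Summary and Analysis of the Algorithm

The complete scheme is as follows.

1. Add a dummy item to each class.
2. For each power of two $P$ with $1\le P\le2\sum p_{ij}$, form the scaled instance of section 2.6.
3. Run Cover$(\text{all classes},tm,m;0,m)$ on each scaled instance, carrying the original totals along.
4. Among all listed selections and the all-dummy selection, return a most profitable one of weight at most $c$.

**Lemma 3.0.1** *The output is always feasible. With probability at least $1-\epsilon/n$, its profit is at least $(1-\epsilon)P^*$.*

**Proof:** Every list member is an actual selection with exact totals, so step 4 ensures feasibility. If $P^*>0$, consider the $P$ with $P/2<P^*\le P$. By Lemma 2.5.1, its list contains a match for an optimal selection with probability at least $1-2^{-L/2}\ge1-\epsilon/n$. By (7), this match is feasible and has profit at least $P^*-\epsilon P/2\ge(1-\epsilon)P^*$. ∎

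### 3.1 Complexity Analysis of the Scheme

**Theorem 3.1.1** *Let $\rho$ be a convolution exponent and fix $\eta>0$. The 0-1 MCKP has a randomized approximation scheme with running time*
$$\tilde O\Big(n+\epsilon^{-\rho-\eta}+\epsilon^{-1-\eta}\min\big\{m,\ \sqrt n+(m/\epsilon)^{1/3}\big\}\Big).$$
*In particular, the time is $\tilde O((n+1/\epsilon)^{\max\{\rho,5/3\}+\eta})$.*

**Proof:** We may assume $\eta\le1$, and we run the algorithm with $\eta/5$ in place of $\eta$. Lemma 3.0.1 gives correctness. There are $\tilde O(1)$ values of $P$, each costing (6).

The choice $S=1$ gives $\tilde O(n+t^{\rho+\eta}+mt^{1+\eta})$. Alternatively, take
$$S=\max\big\{1,\ \min\{t/\sqrt n,\ (t^2/m)^{1/3}\}\big\}.$$
Then $t^2/S\le t\sqrt n+t(mt)^{1/3}$, and $nS+mS^2$ is at most $2n$ plus the same quantity. The better of the two choices gives the first bound. The second follows from $m\le n$. ∎

## 4 Conclusion

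We have given a randomized approximation scheme for the 0-1 MCKP whose exponent in $n+1/\epsilon$ is arbitrarily close to the convolution exponent $\rho$, provided that $\rho\ge5/3$. At present this yields time $\tilde O((n+1/\epsilon)^{1.835})$. The last term of (1) can dominate when there are many classes and $n$ lies roughly between $\epsilon^{-3/2}$ and $\epsilon^{-2}$. We leave open whether that term, or the use of randomness, can be avoided.
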